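# Structure and Global Optimality of Time-Fuel-Optimal Cruise with Heading and Throttle Controls in Winds of Bounded Strain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study level cruise with position, airspeed and mass as states, heading and throttle as controls, and the speed limits enforced. The aircraft obeys the BADA 3 laws and four explicit inequalities. In particular, its speed envelope is sustainable and lies above the minimum-drag speed. The flight is assumed to outlast its speed transients. We find an explicit constant $\kappa^*$ such that, in every wind with rate of strain below $\kappa^*$, every optimal flight consists of a bang arc, a singular arc clipped to the speed limits, and a second bang arc. This constant is sharp. Conversely, up to an explicit horizon, which is infinite for affine winds, every such flight with Zermelo's heading is globally fuel-optimal for its arrival time. For steady winds and ample fuel, we prove that there is a critical time-fuel weight above which the singular arc is absent. Under one further inequality, the problem with free arrival time has a unique solution and the critical weight is given by a formula.

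## I. Introduction

Indirect methods compute cruise trajectories quickly and accurately. However, the sequence of throttle arcs must be supplied in advance, and the computed flight is only known to satisfy necessary conditions.

Among the models with the throttle as the only control, the maximum-range problem was treated in [2], the fixed-time problem in [3], and the problem with uniform wind in [4]. Jafarimoghaddam and Soler [1] added the heading and a general wind field. They derived Zermelo's identity and a singular feedback. They inferred a bang-singular-bang pattern from a direct transcription and then applied the switching-point algorithm [9]. They left open the active speed constraints and the condition for the singular arc to disappear.

The later study [5] names the need to know the arcs beforehand as a drawback. It passes to a quasi-steady surrogate with speed as a control, and checks the agreement with the full model numerically. For the climb phase, arc structures were classified in [6] by small-time analysis and numerical homotopy. Global optimality was examined numerically for a related flight problem in [7], and through the eikonal equation for constant airspeed in [8].

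To our knowledge, neither the arc structure nor global optimality has been proved for the model of [1]. Under the assumptions of Section II, we prove the following.

1. If the rate of strain of the wind is below $\kappa^*$, every optimal flight has a three-phase *canonical* form, with the speed constraints included (Theorem 1). The speed and vorticity of the wind are unrestricted. The threshold is sharp, even for arbitrarily weak, steady, incompressible winds (Theorem 3).
2. Below the same threshold, and up to an explicit flight time, a flight is globally fuel-optimal for its arrival time if and only if it is canonical (Theorem 2).
3. Suppose also that the wind is steady and the fuel is ample. Then the singular arc gives way to flight at the upper speed limit at a single critical weight (Theorem 5). If the wind is slower than the aircraft and a stronger bound on the flight time holds, the cost has only one local minimum in the arrival time (Theorem 4).

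We use Goh's transformation [10], Kamke's comparison principle, and a sufficiency argument of Mangasarian's type [11] with a Riccati correction. Convex flight models were used in [12]. The idea that a strictly convex control set can absorb a mildly nonlinear drift underlies [13]. What is particular to the present problem is that, after Goh's transformation, the fuel rate is jointly convex in mass and kinetic energy, and the wind enters the singular throttle only through its strain.

## II. Problem Statement

The equations of [1], with a wind that may also depend on time, read:

$$
\dot z=v\,e+w(t,z),\qquad \dot v=\frac{\Pi T-D(m,v)}{m},\qquad \dot m=-\Pi\,C(v)\,T, \tag{1}
$$

$$
D(m,v)=d_1v^2+d_2\frac{m^2}{v^2},\qquad C(v)=C_0+C_1v .
$$

Here $z=(x,y)$ is the position, $v$ the airspeed and $m$ the mass. The maximum thrust $T$ and the constants $d_1,d_2,C_0,C_1$ are positive, and $w$ is of class $C^2$.

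The controls are the throttle $\Pi\in[0,1]$ and the heading vector $e$, with $|e|\le1$. In [1], $e=(\cos\chi,\sin\chi)$. As in the case study there, we put no bounds on $\chi$. The values $|e|<1$ represent weaving and guarantee existence. In the solutions described by Theorem 1, they can occur only if the aircraft cruises at minimum speed throughout.

At fixed altitude, the Mach and calibrated-airspeed limits reduce to $v_-\le v\le v_+$. Let $\Omega=[m_-,m_+]\times[v_-,v_+]$. A *bang arc* is an arc with $\Pi\equiv1$ (*full*) or $\Pi\equiv0$ (*idle*). We assume throughout:

- **(A1)** $d_1v_-^4\ge d_2m_+^2$, that is, $v_-$ is at least the minimum-drag speed.
- **(A2)** $T>D(m_+,v_+)$.
- **(A3)** $3C(v_+)^2\le C_1$.
- **(A4)** $2C(v_+)T\tau<\min\{m_-,\,m_+-m_-\}$, where

$$
\tau=\max\left\{\int_{v_-}^{v_+}\frac{m_+\,dv}{T-D(m_+,v)},\ \int_{v_-}^{v_+}\frac{m_+\,dv}{D(m_+,v)}\right\}.
$$

These assumptions are checked for the aircraft of [1] in Section V.

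Fix a latest arrival time $\bar t$. A *flight* is a solution of (1) on $[0,t_f]$, $t_f\le\bar t$, with $(m,v)\in\Omega$ and

$$
(z,v,m)(0)=(z_0,v_0,m_0),\qquad (z,v)(t_f)=(z_f,v_f).
$$

We always assume $v_0,v_f\in(v_-,v_+)$ and $t_f>2\tau$. Two problems are considered:

- The *fixed-time problem*: maximize $m(t_f)$ for given $t_f$.
- *Problem* $(P_\alpha)$, for $0\le\alpha<1$: minimize $\alpha t_f+(\alpha-1)m(t_f)$.

A solution of $(P_\alpha)$ solves the fixed-time problem for its own arrival time.

We assume that all ground tracks lie in a compact convex set $\mathcal D$. This is automatic if $w$ grows at most linearly. By Filippov's theorem the set of flights is compact, so each feasible problem has a solution.

Let $\nabla w$ be the Jacobian in $z$. On $[0,\bar t]\times\mathcal D$, let $\kappa$ bound the norm of the *rate of strain* $\frac12(\nabla w+\nabla w^{\mathsf T})$, and let $K$ be a Lipschitz constant of $\nabla w$ in $z$.

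### A. Compact Form Notation

Put $G(v)=\int_0^vC$, and replace the mass by $\mu=m\exp G(v)$. The throttle then drops out of the mass equation:

$$
\dot\mu=-F(\mu,v),\qquad \dot v=a(\mu,v,\Pi),\qquad F=CD\exp G,\qquad a=\frac{\Pi T-D}{m}. \tag{2}
$$

Partial derivatives of $F$ and $a$ are taken in $(\mu,v)$, and those of $D$ in $(m,v)$.

**Lemma 1.** *For $\mu>0$ and $v\in[v_-,v_+]$, we have $F_{vv}>0$, and $F$ is jointly convex in $(\mu,E)$, where $E=v^2/2$. If also $m\le m_+$, then $F_\mu>0$ and $F_v>0$, while $a_\mu<0$ for $\Pi=1$ and $a_\mu\ge0$ for $\Pi=0$.*

*Proof.* Write $F=A(v)+\mu^2B(v)$, with $A=d_1v^2C\exp G$ and $B=d_2Cv^{-2}\exp(-G)$. By (A3),

$$
3vC\le vC_1/C<1 .
$$

The function $A$ is a power series in $v$ with nonnegative coefficients, starting at $v^2$. Hence it is convex in $E$, and $A_{vv}>0$. Also $(\ln B)_{vv}=2/v^2-C_1^2/C^2-C_1>0$. Therefore $F_{vv}>0$.

Next,

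$$
\frac{d}{dv}\frac{d}{dE}\frac{d_2}{B}=\left[3+vC-\frac{vC_1}{C}-\frac{C_1}{C^2}\Big(3-\frac{2vC_1}{C}\Big)\right]\exp G\le0 .
$$

Thus $1/B$ is positive and concave in $E$. The function $\mu^2/r$ is jointly convex for $r>0$ and decreases in $r$, so $\mu^2B$ is jointly convex in $(\mu,E)$.

For $m\le m_+$, (A1) and (A2) give $D-mD_m=vD_v/2\ge0$ and $D<T$. The signs now follow from

$$
F_\mu=CD_m,\qquad F_v=\big[C_1D+CD_v+C^2(D-mD_m)\big]\exp G,\qquad a_\mu=\frac{D-mD_m-\Pi T}{m\mu}.\quad\blacksquare
$$

The Hamiltonian is:

$$
H=-P\cdot(ve+w)+\sigma F+\lambda a .
$$

We use the maximum principle with state constraints [14] in the following form. A solution admits a number $\nu_0\ge0$, absolutely continuous $P$ and $\sigma$, a function $\lambda$ of bounded variation, and measures $\nu_\pm\ge0$ supported on $\{v=v_\pm\}$, not all zero. The controls minimize $H$ almost everywhere, and

$$
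\dot P=-\nabla w^{\mathsf T}P,\qquad \dot\sigma=F_\mu\sigma+a_\mu\lambda,\qquad d\lambda=(|P|-\sigma F_v-a_v\lambda)\,dt-d\nu_++d\nu_- . \tag{3}
$$

For the fixed-time problem, $\sigma(t_f)\exp G(v_f)=\nu_0$. The mass bounds need no multiplier, since $m$ is nonincreasing and $m(t_f)$ is maximized.

The switching function is $\lambda T/m$. Thus $\Pi=1$ where $\lambda<0$, and $\Pi=0$ where $\lambda>0$.

### B. Bang Arcs

A *variation* along a bang arc is a solution of

$$
\delta\dot\mu=-F_\mu\delta\mu-F_v\delta v,\qquad \delta\dot v=a_\mu\delta\mu+a_v\delta v . \tag{4}
$$

**Lemma 2.** *Let $(m,v)$ be a bang arc in $\Omega$ on $[t',t'']$. Then $t''-t'\le\tau$. Let $(\tilde m,\tilde v)$ be any trajectory in $\Omega$ on the same interval.*

*(i) If the two agree at $t'$, then $\tilde v\le v$ for a full arc and $\tilde v\ge v$ for an idle arc.*

*(ii) If $\tilde v(t'')=v(t'')$ and $\tilde m(t'')\ge m(t'')$, then $\tilde v\ge v$ for a full arc and $\tilde v\le v$ for an idle arc.*

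*(iii) The variation with $(\delta\mu,\delta v)(t'')=(0,1)$ has $\delta v>0$.*

*(iv) A variation with $\delta\mu(t'')>0=\delta v(t'')$ has $\delta\mu>0$. It has $\delta v\ge0$ on a full arc and $\delta v\le0$ on an idle arc.*

*Proof.* Both $(T-D)/m$ and $D/m$ are nonincreasing in $m$. This gives $t''-t'\le\tau$.

*Full arcs.* We have $F_v>0$ and $a_\mu<0$ whenever $m\le m_+$. Hence (2) is cooperative in $(-\mu,v)$ forward in time, and in $(\mu,v)$ backward in time.

Since $\tilde\Pi\le1$, the function $N=(\mu-\tilde\mu)_++(\tilde v-v)_+$ satisfies $\dot N\le\mathrm{const}\cdot N$. Gronwall's inequality gives (i). The same argument for $(\mu-\tilde\mu)_++(v-\tilde v)_+$ in reversed time gives (ii). In reversed time, the off-diagonal coefficients of (4) are positive, which gives (iii) and (iv).

*Idle arcs.* Define

$$
\theta(m,v)=\int_{v_-}^v\frac{m\,dr}{D(m,r)} .
$$

On an idle arc, $m$ and $\theta+t$ are constant. Since $0\le\partial_m(m/D)\le1/D$, the function $\theta_m$ is nondecreasing in $v$. By (A4),

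$$
0\le\theta_m\le\tau/m<\frac1{2C(v_+)T}. \tag{5}
$$

For (i), fix $t$ and put $r=\tilde v(t)$. Along the second trajectory, the derivative of $\theta(\tilde m,\tilde v)-\theta(\tilde m,r)$ is

$$
-1+\tilde\Pi T\Big[\frac1{D(\tilde m,\tilde v)}-C(\tilde v)\big(\theta_m(\tilde m,\tilde v)-\theta_m(\tilde m,r)\big)\Big]\ge-1 .
$$

Integration over $[t',t]$ gives $\theta(m,r)\ge\theta(m,v(t'))-(t-t')=\theta(m,v(t))$. Hence $r\ge v(t)$.

For (ii), $\tilde m\ge m$ throughout, so $\dot{\tilde v}\ge-D(m,\tilde v)/m$. Hence $\theta(m,\tilde v)-\theta(m,v)$ is nondecreasing. It vanishes at $t''$, so $\tilde v\le v$.

For a variation, $\delta m$ and $\theta_v\delta v+\theta_m\delta m$ are constant, and $\delta\mu=(\delta m+mC\delta v)\exp G$. Moreover, $\theta_m$ is smallest at $t''$. In (iii), $\delta m<0$, and so $\theta_v\delta v\ge\theta_v(t'')>0$. In (iv), $\delta m>0$ and

$$
m\,\delta v=-D\,\big(\theta_m-\theta_m(t'')\big)\,\delta m\le0 .
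$$

Then (5) gives $\delta\mu>0$. ∎

## III. Classification of the Controls

### A. The Optimal Heading

Minimization of $H$ gives $P\cdot e=|P|$. Either $P\equiv0$, or $P$ never vanishes and $e=P/|P|$. In the latter case, (3) is Zermelo's navigation identity, as shown in [1]. We also need the length of $P$:

$$
\frac{d}{dt}|P|=-s|P|,\qquad s=e\cdot\nabla w\,e,\qquad |s|\le\kappa . \tag{6}
$$

### B. The Optimal Throttle

Define

$$
R(\mu,v,\Pi)=F_\mu+\frac{F_{vv}\,a-FF_{\mu v}}{F_v},\qquad \kappa^*=\min_\Omega\min\big\{R|_{\Pi=1},\,-R|_{\Pi=0}\big\}. \tag{7}
$$

The function $R$ is affine and increasing in $\Pi$. The constant $\kappa^*$ depends only on the aircraft and on $\Omega$.

**Definition.** A flight is *canonical* if there are times $t_1<t_2$ and a solution $Q$ of

$$
\dot Q=-(\nabla w^{\mathsf T}+F_\mu I)\,Q,\qquad q:=|Q|, \tag{8}
$$

along the flight, such that:

- **(C1)** $Q\cdot e=q$ almost everywhere;
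- **(C2)** $[0,t_1]$ and $[t_2,t_f]$ are bang arcs, possibly of zero length;
- **(C3)** on the *cruise arc* $[t_1,t_2]$, the speed minimizes $F(\mu,v)-qv$ over $v\in[v_-,v_+]$.

Thus the cruise speed solves $F_v=q$, clipped to the speed limits. With $m$ in place of $\mu$ and $CD$ in place of $F$, this is the speed law of the surrogate in [5].

On the cruise arc, $\Pi=D/T$ almost everywhere on $\{v=v_\pm\}$. Where $v_-<v<v_+$, the arc is *singular*. There, differentiating $F_v=q$ gives $R=-s$, that is:

$$
\Pi T=D+\frac{m}{F_{vv}}\big[FF_{\mu v}-(F_\mu+s)F_v\big]. \tag{9}
$$

If $\kappa<\kappa^*$, this throttle lies strictly between 0 and 1.

**Theorem 1.** *If $\kappa<\kappa^*$, every solution of the fixed-time problem, and hence of $(P_\alpha)$, is canonical.*

*Proof.* For any solution $\hat\sigma$ of $\dot{\hat\sigma}=F_\mu\hat\sigma$, put $\psi=|P|-\hat\sigma F_v$. By (6) and (7),

$$
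\dot\psi=-s\psi-\hat\sigma F_v\,(s+R). \tag{10}
$$

On a bang arc that avoids the speed limits, (3) and (4) give, for every variation,

$$
\frac{d}{dt}\big[\lambda\,\delta v-(\sigma-\hat\sigma)\,\delta\mu\big]=\psi\,\delta v . \tag{11}
$$

*Step 1: $\lambda$ is continuous and vanishes where $v=v_\pm$.* Let $v(t)=v_+$, so that $0<t<t_f$. If $\lambda(t^-)>0$, the speed is strictly decreasing just before $t$. If $\lambda(t^+)<0$, it is strictly increasing just after $t$. Both contradict $v\le v_+$.

Hence $\lambda(t^-)\le0\le\lambda(t^+)$. By (3), $\lambda$ cannot jump upward at $t$, so both limits vanish. The case $v(t)=v_-$ is symmetric, and $\lambda$ has no jumps elsewhere.

*Step 2: the zero set of $\lambda$ is an interval.* Suppose that $\lambda(t')=\lambda(t'')=0$ and $\lambda\ne0$ in between. Then $(t',t'')$ is a bang arc that avoids the speed limits. Take $\hat\sigma(t')=\sigma(t')$, so that $\dot\lambda(t'^+)=\psi(t')$. We cannot have $P=0$ and $\sigma(t')=0$, because (3) would then give $\lambda\equiv0$ on the arc.

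- On a full arc, $\lambda<0$ and so $\psi(t')\le0$. This forces $\hat\sigma>0$. Since $s+R>0$, (10) gives $\psi<0$ on $(t',t'']$.
- On an idle arc, $\psi(t')\ge0$ and $s+R<0$. If $\hat\sigma>0$, (10) gives $\psi>0$ on $(t',t'']$. If $\hat\sigma\le0$, then $\psi>0$ by its definition.

Now integrate (11) with the variation of Lemma 2(iii). The bracket vanishes at both ends, so $\int\psi\,\delta v\,dt=0$. This is impossible, since $\delta v>0$ and $\psi$ has a strict sign.

A bang arc lasts at most $\tau$, and $t_f>2\tau$. The zero set is therefore an interval $[t_1,t_2]$ with $t_1\le\tau<t_f-\tau\le t_2$. This proves (C2).

*Step 3: construction of $Q$.* On $[t_1,t_2]$ we have $\dot\sigma=F_\mu\sigma$ and

$$
(|P|-\sigma F_v)\,dt=d\nu_+-d\nu_- .
$$

So $v=v_+$ where $|P|>\sigma F_v$, and $v=v_-$ where $|P|<\sigma F_v$. The sign of $\sigma$ is constant on this interval, and there are four cases.

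- If $\sigma>0$, take $\hat\sigma=\sigma$ on $[t_1,t_2]$. Then $Q=P/\hat\sigma$ satisfies (8), (C1) and (C3).
- If $\sigma\le0$ and $P\ne0$, then $v\equiv v_+$ on $[t_1,t_2]$. Take $Q=P/\hat\sigma$ with $\hat\sigma>0$ so small that $q\ge F_v$.
- If $\sigma=0$ and $P=0$, all the multipliers vanish. This is excluded.
- If $\sigma<0$ and $P=0$, apply (11) on $[t_2,t_f]$ with $\hat\sigma=0$ and a variation from Lemma 2(iv). This gives $\sigma(t_f)\delta\mu(t_f)=\sigma(t_2)\delta\mu(t_2)<0$, contradicting $\sigma(t_f)\ge0$. ∎

## IV. Global Optimality

### A. Fixed Arrival Time

For $\xi\ge0$, define the horizon

$$
\Theta(\xi)=2\int_\xi^\infty\frac{dr}{r^2+3\kappa r+Kv_+}. \tag{12}
$$

If the wind is affine in $z$, then $K=0$ and $\Theta(0)=\infty$. Some restriction is to be expected for other winds. At constant airspeed, a single vortex already produces routes that are only locally optimal [8].

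**Theorem 2.** *Let $\kappa<\kappa^*$ and $t_f<\Theta(0)$. A flight solves the fixed-time problem if and only if it is canonical. A canonical flight with $Q\ne0$ is the only solution.*

*Proof.* Necessity is Theorem 1. Take a canonical flight and a positive solution $\hat\sigma$ of $\dot{\hat\sigma}=F_\mu\hat\sigma$. Put $P=\hat\sigma Q$.

*Step 1: signs on the bang arcs.* Eq. (10) holds for $\psi=\hat\sigma(q-F_v)$. Hence $\psi\exp\int s$ decreases on full arcs and increases on idle arcs.

An initial full arc, or a final idle arc, meets the cruise arc at a speed above $v_-$. There $\psi\ge0$ by (C3). The other two kinds meet it at a speed below $v_+$, where $\psi\le0$. Therefore:

$$
\begin{aligned}
F_v&\le q&&\text{on an initial full arc or a final idle arc},\\
F_v&\ge q&&\text{on an initial idle arc or a final full arc}.
\end{aligned} \tag{13}
$$

*Step 2: a differential inequality.* Mark any other trajectory in $\mathcal D\times\Omega$ by a tilde. Write $\Delta z=\tilde z-z$, and likewise for the other quantities. Put $u=ve$. Lemma 1 gives

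$$
\Delta F\ge F_\mu\Delta\mu+\frac{F_v}{v}\Delta E .
$$

Since $|\tilde u|\le\tilde v$, (C1) gives

$$
\frac qv\,\Delta E\ge Q\cdot\Delta u+\frac{q}{2v_+}|\Delta u|^2 .
$$

Also $|\Delta w-\nabla w\,\Delta z|\le K|\Delta z|^2/2$. With (8), these inequalities yield

$$
\Big(\frac d{dt}+F_\mu\Big)(\Delta\mu+Q\cdot\Delta z)\le-\frac{F_v-q}{v}\Delta E+\frac{q}{2v_+}\big(Kv_+|\Delta z|^2-|\Delta u|^2\big).
$$

Next, $\dot q=-(s+F_\mu)q$ and $|\Delta z\cdot\Delta w|\le\kappa|\Delta z|^2$. So, for any $C^1$ function $\xi(t)$,

$$
\Big(\frac d{dt}+F_\mu\Big)\big(\xi q|\Delta z|^2\big)\le q\big[(\dot\xi+3\kappa|\xi|)|\Delta z|^2+2\xi\,\Delta z\cdot\Delta u\big].
$$

Choose $\xi$ and define $U$ by

$$
\dot\xi=-(\xi^2+3\kappa|\xi|+Kv_+),\qquad U=\Delta\mu+Q\cdot\Delta z+\frac{\xi q}{2v_+}|\Delta z|^2 . \tag{14}
$$

Adding the two estimates, we obtain:

$$
\frac{d}{dt}(\hat\sigma U)\le-\hat\sigma\left[\frac{F_v-q}{v}\,\Delta E+\frac{q}{2v_+}|\Delta u-\xi\Delta z|^2\right]. \tag{15}
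$$

*Step 3: conclusion.* Since $t_f<\Theta(0)$, the equation for $\xi$ has a solution on $[0,t_f]$. Let the other trajectory be a flight of the same duration with $\tilde m(t_f)\ge m(t_f)$.

Then $(F_v-q)\Delta E\ge0$ at all times. On the cruise arc this is (C3). On the bang arcs it follows from (13) and Lemma 2(i),(ii). Hence (15) gives

$$
\Delta m(t_f)\exp G(v_f)=U(t_f)\le0 ,
$$

because $U(0)=0$. So the canonical flight is optimal.

If $Q\ne0$, equality forces $\Delta u=\xi\Delta z$. Gronwall's inequality then gives $\Delta z=0$, so $\tilde u=u$. Equality also forces $|\tilde u|=\tilde v$. Hence $\tilde v=v$, and the flights coincide. ∎

### B. Sharpness of the Strain Threshold

**Theorem 3.** *Let $\kappa>\kappa^*>0$, and consider the steady incompressible winds*

$$
w^\varepsilon(x,y)=\kappa\varepsilon\sin\Big(\frac{x+y}{\varepsilon}\Big)\,(1,-1),
$$

*whose rate of strain is at most $\kappa$. There are boundary data and a time $t_f>2\tau$ such that, for all small $\varepsilon>0$, the fixed-time problem has solutions and none is canonical.*

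*Proof.* Choose an interior point of $\Omega$ at which

$$
R|_{\Pi=1}<\kappa\quad\text{or}\quad R|_{\Pi=0}>-\kappa . \tag{16}
$$

In still air, follow (8) and (C3) through this point with heading $(1,0)$. The throttle lies in $(0,1)$, because $\kappa^*>0$. By (A4), we can follow this cruise arc for longer than $2\tau$ with $m\in(m_-,m_+)$. If an end speed equals $v_\pm$, attach a short bang arc there.

This defines the boundary data and a reference flight. By Theorem 2, it is the unique solution in still air. Let $I$ be a compact interval, interior to its cruise arc, on which $v_-<v<v_+$ and one inequality of (16) holds.

Add a small smooth positive bump to $v$ inside $I$, and call the result $\tilde v$. The bump lowers $\mu$. By the signs of $a_\mu$, this only widens the range of available accelerations afterwards. So $\tilde v$ is an admissible speed profile.

Put $\vartheta=\int v/\int\tilde v<1$. For small $\varepsilon$, the heading vector $(\vartheta,0)-w^\varepsilon/\tilde v$ is admissible and leads to $z_f$. Hence solutions exist. The bump is arbitrarily small, so every limit of solutions as $\varepsilon\to0$ is optimal in still air. The solutions therefore converge to the reference flight, uniformly in the states and weakly in the controls.

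Suppose that they are canonical along a sequence $\varepsilon\to0$. Their bang arcs eventually miss $I$, since otherwise the reference flight would have a bang arc inside its cruise arc. So $I$ is singular and $Q\ne0$. The identity $R=-s$ then requires

$$
R|_{\Pi=0}\le-s\le R|_{\Pi=1}\quad\text{on } I .
$$

By (8), $|\dot e|\le\|\nabla w^\varepsilon\|\le2\kappa$. Hence $e\to(1,0)$ uniformly. But

$$
s=\kappa\,(e_1^2-e_2^2)\cos\frac{x+y}{\varepsilon},
$$

and the phase runs through many periods on $I$. So $\max_Is\to\kappa$ and $\min_Is\to-\kappa$. This contradicts (16). ∎

Only Step 2 of the proof of Theorem 1 uses $\kappa<\kappa^*$. Each solution in Theorem 3 therefore has an additional bang arc between two zeros of its switching function.

### C. Free Arrival Time

For the rest of Section IV, we assume:

**(B)** The wind is steady, $\kappa<\kappa^*$, and $m_0-C(v_+)T\bar t>m_-$. The least feasible arrival time $t_{\min}$ lies in $(2\tau,\bar t)$.

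Put $W=\max_{\mathcal D}|w|$. For $(P_\alpha)$, the maximum principle states in addition that $H$ is constant and

$$
\sigma(t_f)\exp G(v_f)=\nu_0(1-\alpha),\qquad -H\ge\nu_0\alpha, \tag{17}
$$

with equality if $t_f<\bar t$. The proof of Theorem 1 applies to these multipliers.

If $P$ vanished, Step 3 of that proof would give $H=\sigma F>0$ on the cruise arc, contradicting (17). So every solution of $(P_\alpha)$ has $Q\ne0$ and $|e|=1$. Allowing $|e|<1$ therefore does not change the solutions of $(P_\alpha)$.

For a canonical flight, normalize $\hat\sigma(t_f/2)=1$ and put $P=\hat\sigma Q$. On the cruise arc, the quantity

$$
h=P\cdot\dot z-\hat\sigma F
$$

is constant, since its derivative is $\hat\sigma(q-F_v)\dot v=0$ almost everywhere. On the last arc, take the variation with $(\delta\mu,\delta v)(t_f)=(\exp G(v_f),0)$, and set

$$
\gamma=\hat\sigma(t_f)\delta\mu(t_f)+\int_{t_2}^{t_f}\hat\sigma(F_v-q)\,\delta v\,dt=\hat\sigma(t_2)\delta\mu(t_2)-\int_{t_2}^{t_f}|P|\,\delta v\,dt . \tag{18}
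$$

The two expressions agree by (4). By (13) and Lemma 2(iv), $\gamma>0$.

We call $h/\gamma$ the *cost index* of the canonical flight with the given $Q$. By (11), the equation $h/\gamma=\alpha/(1-\alpha)$ is the scale-free form of the transversality conditions $H=-\alpha$ and $\lambda_m(t_f)=\alpha-1$ of [1].

We need one more aircraft constant. Given a bang arc in $\Omega$ that ends at speed $v_f$, let $V(t,\eta)$ be the speed obtained when its final mass is changed by $\eta$. The throttle, final time and final speed are kept. With the supremum over all such arcs, put

$$
\Lambda=\Big(1+2v_+\frac{\max_\Omega F_v}{\min_\Omega F}\Big)\sup\int\frac{\big|\partial_\eta^2(V^2)(t,0)\big|}{v}\,dt<\infty .
$$

Finally, for $W<v_-$ and $c\ge0$, let

$$
g=v_--W,\qquad \ell=\max_{\mathcal D}\|\nabla w\|+\max_\Omega F_\mu,\qquad \xi_c=\frac{v_+\ell}{g}+\frac{v_+\Lambda c^2}{g^2}\exp\frac{\ell\bar t}{2}.
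$$

**Theorem 4.** *Assume (B), $W<v_-$ and $\bar t<\Theta(\xi_c)$, where $c=\alpha/(1-\alpha)$. Let $M(t_f)$ be the largest final mass at arrival time $t_f$.*

*Then $J(t_f)=c\,t_f-M(t_f)$ has exactly one local minimizer on $[t_{\min},\bar t]$, and $(P_\alpha)$ has exactly one solution. Any canonical flight with cost index $c$ is that solution.*

*Proof. Step 1: $M$ is continuous.* Every time in $[t_{\min},\bar t]$ is feasible, since one can append an arc with $e=-w(z_f)/v_f$ and $\Pi=D/T$.

Take fixed-time solutions with convergent arrival times. They are canonical. By (8), $q$ changes by a bounded factor during a flight. If $q>\max_\Omega F_v$ throughout, $Q$ can be scaled down without affecting (C1)–(C3). So we may assume that the functions $Q$ are uniformly bounded.

Along a subsequence, the states and $Q$ converge uniformly, the controls converge weakly, and $t_1,t_2$ converge. Conditions (C1)–(C3) pass to the limit. By Theorem 2 the limit is optimal, which proves continuity.

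*Step 2: comparison across arrival times.* Fix $\bar\xi>\xi_c$ with $\Theta(\bar\xi)>\bar t$. Take a canonical flight of duration $t_f$, and a fixed-time solution of duration $t_f+\varepsilon$, with $|\varepsilon|$ small. Put

$$
\eta(\varepsilon)=M(t_f+\varepsilon)-M(t_f).
$$

Let the subscripts $a$ and $b$ denote values on the first flight at $t_f/2$ and $t_f/2+\varepsilon$. Both times lie inside its cruise arc. Let $(\tilde z,\tilde\mu)$ be the state of the second flight at $t_f/2+\varepsilon$.

First apply (15) on $[0,t_f/2+\varepsilon]$, with $\xi$ ending at $\bar\xi$. This solution of (14) exists by the choice of $\bar\xi$. As in Theorem 2,

$$
\tilde\mu-\mu_b+Q_b\cdot(\tilde z-z_b)+\frac{\bar\xi q_b}{2v_+}|\tilde z-z_b|^2\le0 . \tag{19}
$$

Next shift the second flight in time so that it ends at $t_f$. It remains a trajectory because the wind is steady. Apply (15) on $[t_f/2,t_f]$, with $\xi$ starting at $-\bar\xi$.

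On the last arc, (13) and Lemma 2(ii) give $(F_v-q)(\tilde v-V(t,\eta))\ge0$. This is also true, trivially, at times when $V$ lies outside the speed limits. Hence

$$
\Phi(\eta)\le\tilde\mu-\mu_a+Q_a\cdot(\tilde z-z_a)-\frac{\bar\xi q_a}{2v_+}|\tilde z-z_a|^2, \tag{20}
$$

where

$$
\Phi(\eta)=\hat\sigma(t_f)\,\eta\exp G(v_f)+\int_{t_2}^{t_f}\hat\sigma\,(F_v-q)\,\frac{V(t,\eta)^2-v^2}{2v}\,dt .
$$

The function $\Phi$ is smooth near 0, with $\Phi(0)=0$ and $\Phi'(0)=\gamma>0$.

Subtract (19) from (20). Replace both quadratic coefficients by $k/2$, where $k=\bar\xi\min(q_a,q_b)/v_+$, and maximize over $\tilde z$. This gives

$$
\Phi(\eta)\le\mu_b-\mu_a+\frac{Q_a+Q_b}{2}\cdot(z_b-z_a)+\frac{|Q_b-Q_a|^2}{4k}-\frac k4|z_b-z_a|^2 .
$$

If $Q=0$, only $\mu_b-\mu_a$ remains on the right.

If $Q\neq 0$, both $Q$ and $z$ are $C^1$. So in either case,

$$
\mu_b-\mu_a+\frac{Q_a+Q_b}{2}\cdot(z_b-z_a)=\int_{t_f/2}^{t_f/2+\varepsilon}\frac h{\hat\sigma}\,dt+o(\varepsilon^2).
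$$

Using $|\dot Q|\le\ell q$ and $|\dot z|\ge g$, we arrive at:

$$
\Phi(\eta(\varepsilon))\le h\varepsilon-\Big(\frac{h\,(F_\mu)_a}{2}+\beta\Big)\varepsilon^2+o(\varepsilon^2),\qquad \beta=\frac{q_a}{4}\Big(\frac{\bar\xi g^2}{v_+}-\frac{\ell^2v_+}{\bar\xi}\Big). \tag{21}
$$

*Step 3: if $h=\gamma c$, then $t_f$ is a strict local minimizer of $J$.* Since $h\ge0$, we have $q_a\ge\min_\Omega F/(2v_+)>0$. On the last arc,

$$
\hat\sigma q\le q_a\exp(\ell\bar t/2),\qquad \hat\sigma\le\exp(\ell\bar t/2).
$$

The definition of $\Lambda$ and the inequality $\bar\xi>\xi_c$ then give

$$
\tfrac12c^2|\Phi''(0)|\le\tfrac14q_a\Lambda c^2\exp(\ell\bar t/2)<\beta .
$$

Suppose $J(t_f+\varepsilon)\le J(t_f)$ for a sequence of nonzero $\varepsilon\to0$. Then $\eta(\varepsilon)\ge c\varepsilon$, and $\eta(\varepsilon)\to0$ by Step 1. So $\Phi(c\varepsilon)\le\Phi(\eta(\varepsilon))$. Now (21) yields $\frac12c^2\Phi''(0)\le-\beta$, a contradiction.

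*Step 4: conclusion.* Suppose $J$ has an interior local maximum at $t_f$, and take a canonical flight of that duration. Then $\eta(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$ of both signs. The first-order terms of (21) give $h=\gamma c$, which contradicts Step 3.

A continuous function on a compact interval with no interior local maximum has exactly one local minimizer. The remaining claims follow from Step 3 and Theorem 2, since solutions of $(P_\alpha)$ have $Q\ne0$. ∎

### D. Disappearance of the Singular Arc

Call a canonical flight *full-speed* if $v\equiv v_+$ on its cruise arc. Such a flight accelerates at full throttle, holds the upper limit, and then idles. It has no singular arc.

**Theorem 5.** *Assume (B). There is $\alpha^*\in[0,1)$ with the following properties.*

*(i) For $\alpha^*<\alpha<1$, every solution of $(P_\alpha)$ is full-speed and arrives at $t_{\min}$.*

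*(ii) For $\alpha<\alpha^*$, no solution is full-speed. Each solution then contains a singular arc, unless it cruises at $v_-$ throughout.*

*(iii) Take a solution from (i), and scale $Q$ so that $\min_{[t_1,t_2]}q/F_v=1$. Let $c_\flat$ be the resulting cost index. Then*

$$
c_\flat\le\frac{\alpha^*}{1-\alpha^*}\le c_\sharp:=\max_\Omega\big[(v+W)F_v-F\big]_+ .
$$

*The left inequality is an equality if $c_\flat\ge0$ and the hypotheses of Theorem 4 hold with $c=c_\flat$.*

*Proof.* Suppose that a solution of $(P_\alpha)$ has $v<v_+$ at some time of its cruise arc. At that time $0<|P|\le\sigma F_v$.

By Lemma 1, $a_\mu\lambda\ge0$ almost everywhere. So (3) and (17) give $0<\sigma\le\sigma(t_f)\le\nu_0(1-\alpha)$. Therefore

$$
\nu_0\alpha\le-H\le\sigma\big[(v+W)F_v-F\big]\le\nu_0(1-\alpha)c_\sharp .
$$

Hence all solutions are full-speed when $\alpha/(1-\alpha)>c_\sharp$.

The speed and mass of a full-speed flight are determined by $t_2$. Its final mass $m(t_2)$ strictly decreases with $t_2$. Its duration

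$$
t_2+\theta(m(t_2),v_+)-\theta(m(t_2),v_f)
$$

strictly increases with $t_2$, by (5). So the earlier of two full-speed flights is better in both time and fuel. All full-speed flights that solve some $(P_\alpha)$ thus share one pair $(t^\circ,m^\circ)$ of arrival time and final mass. Letting $\alpha\to1$ shows that $t^\circ=t_{\min}$.

The cost is affine in $\alpha$. The weights for which $(t^\circ,m^\circ)$ is optimal therefore form an interval $[\alpha^*,1)$. This proves (ii) and the upper bound in (iii).

Now take a solution for some $\alpha>\alpha^*$. Its cost minus that of $(t^\circ,m^\circ)$ is an affine function of the weight. This function is nonnegative on $[\alpha^*,1)$ and vanishes at an interior point, so it vanishes identically. The solution is thus optimal for weights near 1, and is full-speed. This proves (i).

The flight in (iii) also solves $(P_{\alpha^*})$. Normalize the corresponding multipliers so that $P=\hat\sigma Q$. This is possible because both sides are nonzero, point along $e$, and solve the same linear equation.

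On the cruise arc, $\sigma$ is a multiple of $\hat\sigma$, and $\sigma F_v\le|P|$. The scaling of $Q$ therefore gives $\sigma\le\hat\sigma$ there. By (17), by (11) with zero in place of $\hat\sigma$, and by (18),

$$
\nu_0\alpha^*=-H\ge h,\qquad \nu_0(1-\alpha^*)=\sigma(t_2)\delta\mu(t_2)-\int_{t_2}^{t_f}|P|\,\delta v\,dt\le\gamma .
$$

If $h>0$, this gives $\alpha^*/(1-\alpha^*)\ge h/\gamma=c_\flat$. If $h\le0$, the bound is trivial.

Under the last hypothesis, Theorem 4 shows that the flight is optimal when $\alpha/(1-\alpha)=c_\flat$. This gives the reverse inequality. ∎

## V. Case Study

We check the hypotheses by direct estimates, in SI units. For the medium-haul aircraft of [1] at 10,000 m,

$$
d_1=0.612,\quad d_2=0.1785,\quad T=56314,\quad C_0=1.055\times10^{-5},\quad C_1=C_0/441.54 .
$$

We keep $m_0=59000$ and $v_0=v_f=200$, and impose $\Omega=[40000,59000]\times[180,265]$.

**The aircraft.** Assumption (A1) reads $6.42\times10^8\ge6.22\times10^8$. Next, $D(m_+,v_+)<51830$, so (A2) holds. The full-throttle acceleration exceeds $0.076$, and $\tau<1120$. Assumption (A3) reads $8.6\times10^{-10}\le2.3\times10^{-8}$. Since $C(v_+)T<0.951$, (A4) holds too.

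From the proof of Lemma 1,

$$
F_{vv}\ge F_v/v,\qquad 0\le-F_{\mu v}\le2F_\mu/v,\qquad F/F_v\le C/C_1 .
$$

Also $F_\mu<1.1\times10^{-5}$ and $D/m\ge2\sqrt{d_1d_2}>0.66$. Hence $R|_{\Pi=1}>0.076/265$ and $-R|_{\Pi=0}>2.3\times10^{-3}$, so

$$
\kappa^*>2.8\times10^{-4}\ \mathrm{s}^{-1}.
$$

With the upper limit at Mach 0.82, the same estimate gives $\kappa^*>6\times10^{-4}\ \mathrm s^{-1}$. This is the strain of a parallel shear of 120 m/s per 100 km.

**The wind of [1].** We take the antiderivative in its definition from $y=0$. The tabulated coefficients give $K\le7.8\times10^{-11}$. At both endpoints, the wind speed is at most 37 and the strain is at most $7.5\times10^{-5}$. The distance $r$ from either endpoint therefore satisfies

$$
|\dot r|\le302+7.5\times10^{-5}\,r+3.9\times10^{-11}\,r^2 .
$$

The endpoints are 1655 km apart, so $t_{\min}>4100>2\tau$. Flying along the straight segment shows that $t_{\min}<8000$.

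Take $\bar t=8000$. By the same inequality, every point of a flight lies within 1700 km of an endpoint. On the convex hull of these two discs, we may take $\kappa=2.1\times10^{-4}<\kappa^*$. Eq. (12) then gives $\Theta(0)>10^4$.

Thus, with this envelope, Theorems 1, 2 and 5 apply to the case study of [1]. These estimates do not verify the extra hypotheses of Theorem 4 for that wind.

**Milder winds.** A bang arc ending at $v_f$ lasts less than 100 s. Gronwall's inequality for the first and second variational equations gives $\Lambda<2\times10^{-3}$. For $W\le50$ and $\alpha\le1/2$, the inequality $\bar t<\Theta(\xi_c)$ then holds in both of the following cases:

- the wind is uniform and $\bar t\le19000$;
- $\|\nabla w\|\le3\times10^{-5}$, $K\le2\times10^{-11}$ and $\bar t\le10^4$.

## VI. Computational Algorithm

For $\kappa<\kappa^*$, a canonical flight with $Q\ne0$ is generated from $Q(0)\in\mathbb R^2$, $t_2$ and $t_f$:

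1. Integrate (2) and (8), together with the position, using $e=Q/q$.
2. Use full throttle if $v_0$ is below the speed given by (C3), and idle if it is above. Stop when the two speeds meet.
3. Follow (C3) until $t_2$.
4. Use the bang control that leads toward $v_f$.

The terminal conditions are three scalar equations. The speed constraints add no unknowns, however often they become active.

For fixed $t_f<\Theta(0)$, Theorem 2 shows that any root that yields a flight is the global optimum. No co-state or second-order test is needed. In particular, consider a feasible point of the switching-point program of [1], with the feedback (9). If it stays in $\Omega$ and $2\tau<t_f<\Theta(0)$, it uses the least possible fuel for its arrival time.

For free $t_f$, a scalar minimization remains. Under the hypotheses of Theorem 4, this minimization has no spurious local minima.

## VII. Conclusion and Future Works

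Under (A1)–(A4), the three-phase structure of optimal cruise holds in every wind whose strain is below $\kappa^*$, and it can fail for any larger strain bound. Within the horizon $\Theta(0)$, this structure is also sufficient for global optimality at a given arrival time. For a sustainable speed envelope, these results settle the state-constrained case left open in [1]. With a steady wind and ample fuel, they also give the condition for the singular arc to disappear.

Assumption (A2) excludes the regime in which thrust, rather than a speed limit, caps the airspeed. The purely bang-bang solutions observed in [1] belong to that regime and are not covered here. Compressible drag, nonzero idle thrust and heading bounds also remain to be treated.
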